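\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Stability for Diagonal Gaussian Mixture Models]
{A Short Proof of Stability for Learning Diagonal Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo, Nie and Yang showed that their estimator for diagonal Gaussian mixture
models has error $O(\eps)$ when the first and third order moments have error
$\eps$. This paper gives a short proof of their theorem. True and fitted
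components are matched one at a time, by a product of three linear forms that
vanishes on all components but one. The proof needs no generating polynomials,
no eigenvector perturbation and no uniqueness theorem for tensor
decompositions. It also removes the eigenvalue hypothesis from the statement.
\end{abstract}

\maketitle

\section{Introduction}

A diagonal Gaussian mixture model describes a random vector $y\in\RR^d$ that
is drawn from $\mathcal N(\mu_i,\Sigma_i)$ with probability $\omega_i>0$,
for $i=1,\ldots,r$, where each $\Sigma_i=\diag(\sigma_{ij}^2)_j$ is diagonal.
Its parameters are to be estimated from approximate values of the moments
$M_1:=\mathbb E[y]$ and $M_3:=\mathbb E[y^{\otimes 3}]$. Put
\[
p_i:=\omega_i^{1/3}\mu_i,\qquad
\cF:=\sum_{i=1}^r p_i^{\otimes 3},\qquad
a_j:=\sum_{i=1}^r\sigma_{ij}^2\,\omega_i\mu_i .
\]
The odd central moments of a Gaussian vanish, so expanding each component
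about its mean gives
\begin{equation}\label{eq:moments}
\begin{aligned}
M_1&=\sum_i\omega_i^{2/3}p_i,\\
M_3&=\cF+\sum_j\big(a_j\otimes e_j\otimes e_j
 +e_j\otimes a_j\otimes e_j+e_j\otimes e_j\otimes a_j\big).
\end{aligned}
\end{equation}
In particular, $M_3$ and $\cF$ agree on the set $\Omega$ of triples of
pairwise distinct labels.

Guo, Nie and Yang \cite{GNY} estimate the parameters by least squares fits
to these equations. Their main result \cite[Theorem~5.2]{GNY} says that, for
$r\le\frac d2-1$ and under explicit nondegeneracy conditions, a moment error
$\eps$ causes a parameter error $O(\eps)$. The true parameters have residual
$O(\eps)$, hence so do the fitted ones. The difficulty is to show that
\emph{any} vectors $q_1,\ldots,q_r$ whose cubes nearly sum to $\cF$ on
$\Omega$ are close to $p_1,\ldots,p_r$. In advance, such vectors could be
very large or nearly dependent.

\medskip\noindent
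{\bf Related Work}\,
The proof in \cite{GNY} constructs a generating matrix for $\cF$ and derives
an eigenvector algorithm from it. The error is followed through three kinds of
least squares problems and an eigenvalue problem, and uniqueness of tensor
decompositions identifies the result. The algorithm is then run again, on the
fitted tensor. The sequel \cite{GNY2} extends this method to higher moments.
Zhang and Kileel \cite{ZK} prove uniqueness for exact data and generic means,
by completing the tensor and citing a uniqueness theorem.

Splitting the coordinates into three disjoint blocks is a standard way to
avoid the entries outside $\Omega$; see \cite{AHK,GJMRS}. It is usually
followed by simultaneous diagonalization \cite{LRA}, whose stability rests on
spectral perturbation theory \cite{BCMV,ED}. Bhaskara, Charikar and
Vijayaraghavan \cite{BCV} compare two decompositions directly. They prove a
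robust form of Kruskal's theorem \cite{Kru} through a robust permutation
lemma. Their result allows larger ranks, but it concerns complete real tensors
and assumes a bound on the competing decomposition.

The ingredients of our argument are classical. Linear forms that annihilate
chosen terms are used in proofs of Kruskal's theorem \cite{Kru,Lan,Rho}.
Polynomials with prescribed values at the atoms are used to compare mixing
distributions in \cite{WY}. Our induction follows the pattern of the Steinitz
exchange lemma. Once one block of coordinates is known, we obtain the others
from linear equations, as in \cite{GJMRS,GNY2}. The passage from the $p_i$ to
the weights and variances follows \cite{GNY}.

\medskip\noindent
{\bf Contributions}\,
We settle the difficulty above by one short induction
(Theorem~\ref{thm:key}). The step that we believe to be new is the choice of
linear forms in \eqref{eq:table}, which gives the matching and the error
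bound together. The only tools are the Cauchy--Schwarz inequality and the left
inverse of a matrix. The main theorem of \cite{GNY} follows
(Theorem~\ref{thm:main}), with one hypothesis fewer and with constants that do
not depend on the random vector $\xi$ used there.

Section~\ref{sc:pre} records the two tools, and Section~\ref{sc:key} contains
the induction. Sections~\ref{sc:approx} and~\ref{sc:learn} apply it to tensor
approximations and to Gaussian mixtures. Subsection~\ref{sc:start}, which the
main proof does not use, treats an auxiliary claim of \cite{GNY} about
starting points and supplies a hypothesis that this claim needs.
Section~\ref{sc:con} concludes.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
Let $n:=d-1$. Vectors and tensors are both labelled by $0,1,\ldots,n$, and
$e_0,\ldots,e_n$ is the standard basis. The nonzero labels are split into
\[
I:=\{1,\ldots,r\},\qquad J:=\{r+1,\ldots,n\}.
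\]
A set of labels in a subscript indicates restriction, and $u_{ij}$ is the
entry of the vector $u_i$ with label $j$. We write $\|\cdot\|$ for the
Euclidean norm of the entries of an array, or of the coefficients of a linear
form $f=\sum_j f_jx_j$. The support of $f$ is $\{j:f_j\neq0\}$. Unless stated
otherwise, the constants in $O(\cdot)$ and the meaning of ``small'' depend only
on the exact data, that is, on the $p_i$ or on the true model. Results of
\cite{GNY} are numbered as in its arXiv version.

\begin{lemma}\label{lem:test}
Let $p_i,q_i\in\CC^d$ and
$\delta:=\|(\sum_ip_i^{\otimes3}-\sum_iq_i^{\otimes3})_\Omega\|$.
If the linear forms $f,g,h$ have pairwise disjoint supports, then
\[
\Big|\sum_i(fgh)(p_i)-\sum_i(fgh)(q_i)\Big|\le\delta\,\|f\|\,\|g\|\,\|h\|.
\]
\end{lemma}
\begin{proof}
The left side is $|\sum_{a,b,c}f_ag_bh_c\,\mathcal E_{abc}|$, where
$\mathcal E:=\sum_ip_i^{\otimes3}-\sum_iq_i^{\otimes3}$. Only triples in
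$\Omega$ contribute, so the Cauchy--Schwarz inequality gives the bound.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $A$ be a fixed matrix with linearly independent columns, and let
$B=A+O(\delta)$ with $\delta$ small.
\begin{itemize}
\item[(a)] For each column of $B$, some linear form of norm $O(1)$ equals $1$
on that column and $0$ on the others.
\item[(b)] Let $b=A\alpha+O(\delta)$ for a fixed vector $\alpha$. If
$B\beta-b=O(\delta)$, then $\beta=\alpha+O(\delta)$. This applies whenever
$\beta$ minimizes $\|B\beta-b\|$ over a set containing $\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
The left inverse $B^\dagger:=(B^HB)^{-1}B^H$ is defined and continuous near
$A$, so it is $O(1)$. Its rows give (a). For (b), note that
$B\alpha-b=O(\delta)$ and
$\beta-\alpha=B^\dagger\big((B\beta-b)-(B\alpha-b)\big)$.
\end{proof}

\section{Incomplete Tensor Decomposition}\label{sc:key}

Let $\cF=\sum_{i=1}^rp_i^{\otimes3}$ with $p_i\in\CC^d$ and
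$r\le\frac d2-1$. In our labelling, the first three conditions of
\cite[Theorem~4.2]{GNY} read as follows:
\begin{itemize}
\item[(i)] $p_{i0}\neq0$ for every $i$;
\item[(ii)] $(p_1)_I,\ldots,(p_r)_I$ are linearly independent;
\item[(iii)] $(p_1)_{J\setminus\{j\}},\ldots,(p_r)_{J\setminus\{j\}}$ are
linearly independent for every $j\in J$.
\end{itemize}
The independence in (iii) then holds for $j\in I$ as well, since in that case
$J\setminus\{j\}=J$.

\begin{theorem}\label{thm:key}
Assume {\rm(i)--(iii)}. Let $q_1,\ldots,q_r\in\CC^d$ be any vectors for which
$\delta:=\|(\cF-\sum_iq_i^{\otimes3})_\Omega\|$ is small. Then, after
reordering the $p_i$, there are cube roots of unity $\tau_i$ such that
\[
\tau_iq_i=p_i+O(\delta),\qquad i=1,\ldots,r.
\]
If all $p_i$ and $q_i$ are real, one can take $\tau_i=1$.
\end{theorem}

\begin{proof}
Put $u_i:=p_i/p_{i0}$.

\smallskip\noindent
\emph{Step 1: matching on $J$.}
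We order the $p_i$ one at a time so that, for $t=1,\ldots,r$,
\begin{equation}\label{eq:match}
q_{t0}\neq0,\quad\text{and}\quad z_t:=q_t/q_{t0}
\quad\text{satisfies}\quad (z_t-u_t)_J=O(\delta).
\end{equation}
Suppose this holds for all indices below $t$. For each $j\in J$, we use three
linear forms of the following kind:
\begin{equation}\label{eq:table}
\begin{array}{c|c|ccc}
\text{form}&\text{supported in}&\multicolumn{3}{c}{\text{vanishing at}}\\
\hline
f&I&p_1,\ldots,p_{t-1}&&q_{t+1},\ldots,q_r\\
g&J\setminus\{j\}&q_1,\ldots,q_{t-1}&&p_{t+1},\ldots,p_r\\
h&\{0,j\}&&q_t&
\end{array}
\end{equation}
The first row imposes $r-1$ homogeneous linear conditions on $r$ coefficients,
so it has a solution with $\|f\|=1$. By (ii), $|f(p_k)|\ge c$ for some $k$,
where $c>0$ depends only on the $p_i$. Necessarily $k\ge t$, and we swap $p_k$
with $p_t$. These choices do not involve $j$.

On $J\setminus\{j\}$, the vectors $z_1,\ldots,z_{t-1},u_t,\ldots,u_r$ are
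within $O(\delta)$ of $u_1,\ldots,u_r$. By (iii) and Lemma~\ref{lem:inv}(a),
the second row has a solution with $g(u_t)=1$ and $\|g\|=O(1)$.

For any $h$ as in the third row, the product $fgh$ vanishes at every $q_i$ and
at every $p_i$ other than $p_t$. Its value at $p_t$ is
$f(p_t)\,p_{t0}^2\,h(u_t)$. Hence Lemma~\ref{lem:test} gives
\[
|h(u_t)|\le C\delta\,\|h\|,\qquad C=O(1).
\]
We may assume $C\delta\le\frac12$. If $q_{t0}=0$, then $h=x_0$ is allowed and
gives $1\le\frac12$. So $q_{t0}\neq0$, and $h=x_j-z_{tj}x_0$ gives
\[
|u_{tj}-z_{tj}|\le C\delta\,(1+|z_{tj}|)
\le C\delta\,(1+|u_{tj}|)+\tfrac12|u_{tj}-z_{tj}|.
\]
This proves \eqref{eq:match}.

\smallskip\noindent
\emph{Step 2: the remaining entries.}
Fix $t$ and let $j\in I\cup J$. By \eqref{eq:match}, (iii) and
Lemma~\ref{lem:inv}(a), there is a form $g$ of norm $O(1)$, supported in
$J\setminus\{j\}$, with $g(z_t)=1$ and $g(z_i)=0$ for $i\neq t$. It satisfies
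$g(u_i)=g(z_i)+O(\delta)$ for all $i$. Lemma~\ref{lem:test}, applied to
$x_0$, $x_j$ and $g$, therefore gives
\begin{equation}\label{eq:scale}
q_{t0}^3\,z_{tj}=p_{t0}^3\,u_{tj}+O(\delta),\qquad j\in I\cup J.
\end{equation}
By (iii), $u_{tj}\neq0$ for some $j\in J$. For this $j$, \eqref{eq:match} and
\eqref{eq:scale} give $q_{t0}^3=p_{t0}^3+O(\delta)$. Since $p_{t0}\neq0$,
\eqref{eq:scale} now shows that $z_t=u_t+O(\delta)$. Taking cube roots gives
$\tau_tq_{t0}=p_{t0}+O(\delta)$ with $\tau_t^3=1$, and with $\tau_t=1$ in the
real case. Thus $\tau_tq_t=\tau_tq_{t0}z_t=p_t+O(\delta)$.
\end{proof}

\section{Tensor Approximations and Their Stability}\label{sc:approx}

Given an approximation $\widehat\cF_\Omega$ of $\cF_\Omega$, the output of
\cite[Algorithm~4.1]{GNY} is a minimizer $(p_1^*,\ldots,p_r^*)$ of
\begin{equation}\label{eq:fit}
\min_{q_1,\ldots,q_r\in\CC^d}\
\Big\|\Big(\sum_{i=1}^rq_i^{\otimes3}-\widehat\cF\Big)_\Omega\Big\|^2 .
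\end{equation}

\begin{theorem}\label{thm:approx}
Assume {\rm(i)--(iii)}, and let $\eps:=\|(\widehat\cF-\cF)_\Omega\|$ be small.
Then \eqref{eq:fit} has a minimizer. Up to order, every minimizer satisfies
$\tau_ip_i^*=p_i+O(\eps)$ for some cube roots of unity $\tau_i$.
\end{theorem}
\begin{proof}
The tuples with objective value at most $\eps^2$ form a closed set that
contains $(p_1,\ldots,p_r)$. Theorem~\ref{thm:key} applies to each of them
with $\delta\le2\eps$. This gives the estimate and shows that the set is
compact.
\end{proof}

The constants depend only on $\cF$, because $\cF$ determines the $p_i$ up to
finitely many choices, by the case $\delta=0$ of Theorem~\ref{thm:key}.

\subsection{The starting point}\label{sc:start}
Theorem~4.2 of \cite{GNY} asserts the same bound for the vectors $\hat p_i$
from which the numerical solution of \eqref{eq:fit} is started.
Theorem~\ref{thm:main} does not need this, but we treat it for completeness.
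These vectors are defined by eigenvectors, and here our argument is a
condensed form of the one in \cite{GNY}.

For $j\in J$, form the matrices $A_j:=(\widehat\cF_{0kl})$ and
$B_j:=(\widehat\cF_{jkl})$, with rows $l\in J\setminus\{j\}$ and columns
$k\in I$, and put $N_j:=(A_j^\dagger B_j)^T$. For a chosen vector
$\xi=(\xi_j)_{j\in J}$, let $\hat v_1,\ldots,\hat v_r$ be unit eigenvectors of
$\sum_j\xi_jN_j$, and let $\hat w_{ij}:=\hat v_i^HN_j\hat v_i$. Take least
squares solutions $\beta$ and $\theta$ of
\begin{equation}\label{eq:start}
\begin{aligned}
\sum_i\beta_i\hat v_{ia}\hat w_{ij}&=\widehat\cF_{0aj}
 &&(a\in I,\ j\in J),\\
\sum_i\theta_i\hat v_{ia}\hat v_{ib}\hat w_{ij}&=\widehat\cF_{abj}
 &&(a,b\in I,\ a\ne b,\ j\in J).
\end{aligned}
\end{equation}
Then $\hat p_i:=\hat\lambda_i^{1/3}\hat u_i$, where
$\hat\lambda_i:=\beta_i^2/\theta_i$ and
$\hat u_i:=(1,(\theta_i/\beta_i)\hat v_i,\hat w_i)$.

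Write $\lambda_i:=p_{i0}^3$ and $p_i/p_{i0}=(1,v_i,w_i)$, with $v_i$ labelled
by $I$ and $w_i$ by $J$. We need two more conditions:
\begin{itemize}
\item[(iv)] the numbers $\xi^Tw_1,\ldots,\xi^Tw_r$ are distinct;
\item[(v)] every $v_i$ has at least two nonzero entries.
\end{itemize}
Condition (iv) is the eigenvalue hypothesis of \cite{GNY}. Condition (v) is
not stated there, but Example~\ref{ex:v} shows that it is necessary.

\begin{prop}\label{prop:start}
Assume {\rm(i)--(v)}, and let $\eps$ be small. Up to order,
$\tau_i\hat p_i=p_i+O(\eps)$ for some cube roots of unity $\tau_i$. Here the
constants and the threshold for $\eps$ also depend on $\xi$.
\end{prop}
\begin{proof}
First let $\eps=0$. Let $V$ and $W_j$ have columns $v_i$ and
$(w_i)_{J\setminus\{j\}}$, and put $\Lambda:=\diag(\lambda_i)_i$ and
$D_j:=\diag(w_{ij})_i$. Then $A_j=W_j\Lambda V^T$ has full column rank and
$B_j=W_j\Lambda D_jV^T$, so $N_j=VD_jV^{-1}$. By (iv), the eigenvalues of
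$\sum_j\xi_jN_j$ are simple. Up to order, we get $v_i=\gamma_i\hat v_i$ with
$\gamma_i\ne0$, and $\hat w_i=w_i$. The $w_i$ are independent, so by (v) both
systems in \eqref{eq:start} have full column rank. Their solutions are
$\beta_i=\lambda_i\gamma_i$ and $\theta_i=\lambda_i\gamma_i^2$. Hence
$\hat\lambda_i=\lambda_i$ and $\hat u_i=p_i/p_{i0}$.

Near these data, every operation is a smooth function of the real and
imaginary parts of its input. This is clear for left inverses and for division
by nonzero numbers. For a unit eigenvector of a simple eigenvalue, it follows
from the implicit function theorem once a phase is fixed, and the phase of
$\hat v_i$ does not affect $\hat\lambda_i$ or $\hat u_i$. So $\hat\lambda_i$
and $\hat u_i$ move by $O(\eps)$, and taking cube roots finishes the proof.
\end{proof}

\begin{example}\label{ex:v}
Suppose that (i)--(iv) hold, that $\eps=0$, and that some $v_i$ has only one
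nonzero entry. Then $\theta_i$ has coefficient zero throughout
\eqref{eq:start}. Every value of $\theta_i$ is optimal, so $\hat p_i$ need not
even be proportional to $p_i$. This always happens when $r=1$. It also happens
for
\[
p_1=(1,1,0,1,1,1),\qquad p_2=(1,0,1,1,2,3),\qquad \xi=(1,1,1).
\]
Theorems~\ref{thm:approx} and~\ref{thm:main} do cover these cases.
\end{example}

\section{Learning Diagonal Gaussian Mixtures}\label{sc:learn}

We now state the estimator of \cite[Algorithm~5.1]{GNY}. The steps that only
supply starting points are left out, since they do not change the sets of
minimizers. They are discussed in Remark~\ref{rem:local}.

\begin{alg}\label{alg:learn}
(The estimator of Guo, Nie and Yang.)
\begin{itemize}
\item[Input:] The number $r$ and the sample moments
$\widehat M_1,\widehat M_3$.

\item[1.] Take a minimizer $(p_i^*)$ of \eqref{eq:fit} with
$\widehat\cF=\widehat M_3$. Put $\hat q_i:=\operatorname{Re}(\tau_ip_i^*)$,
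where the cube root of unity $\tau_i$ makes
$\|\operatorname{Im}(\tau_ip_i^*)\|$ least.

\item[2.] Take a probability vector $\omega^*$ and vectors
$\mu_i^*\in\RR^d$ that minimize
\[
\Big\|\sum_i\omega_i^*\mu_i^*-\widehat M_1\Big\|^2+
\Big\|\Big(\sum_i\omega_i^*(\mu_i^*)^{\otimes3}
 -\widehat M_3\Big)_\Omega\Big\|^2 .
\]

\item[3.] Put $\widehat\cA:=\widehat M_3-\sum_i\hat q_i^{\otimes3}$. Define
$\hat a_j$ by $\hat a_{jj}:=\frac13\widehat\cA_{jjj}$ and
$\hat a_{jk}:=\widehat\cA_{jkj}$ for $k\neq j$. For each $j$, take
$s_{1j},\ldots,s_{rj}\ge0$ that minimize
$\|\hat a_j-\sum_is_{ij}\,\omega_i^*\mu_i^*\|^2$.

\item[Output:] $\omega_i^*$, $\mu_i^*$ and $\Sigma_i^*:=\diag(s_{ij})_j$, for
$i=1,\ldots,r$.
\end{itemize}
\end{alg}

The next statement is \cite[Theorem~5.2]{GNY}, without condition (iv) and
without the dependence on $\xi$.

\begin{theorem}\label{thm:main}
Let $r\le\frac d2-1$, and suppose that the vectors $p_i=\omega_i^{1/3}\mu_i$
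satisfy {\rm(i)--(iii)}. If
$\eps:=\max(\|M_1-\widehat M_1\|,\|M_3-\widehat M_3\|)$ is small, then every
output of Algorithm~\ref{alg:learn} satisfies, up to the order of the
components,
\[
|\omega_i^*-\omega_i|=O(\eps),\qquad
\|\mu_i^*-\mu_i\|=O(\eps),\qquad
\|\Sigma_i^*-\Sigma_i\|=O(\eps).
\]
The constants depend only on the parameters of the model.
\end{theorem}

\begin{proof}
In Step~2, the true parameters have objective value at most $2\eps^2$. So both
residuals of $(\omega^*,\mu^*)$ are $O(\eps)$. Since
$(M_3)_\Omega=\cF_\Omega$, Theorem~\ref{thm:key} applies to the real vectors
$q_i:=(\omega_i^*)^{1/3}\mu_i^*$. After reordering, it gives
$q_i=p_i+O(\eps)$. The bound on the first residual reads
\[
\sum_i(\omega_i^*)^{2/3}q_i=\sum_i\omega_i^{2/3}p_i+O(\eps).
\]
The $p_i$ are independent by (ii), so Lemma~\ref{lem:inv}(b) gives
$(\omega_i^*)^{2/3}=\omega_i^{2/3}+O(\eps)$. As $\omega_i>0$, we obtain
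$\omega_i^*=\omega_i+O(\eps)$ and
$\mu_i^*=(\omega_i^*)^{-1/3}q_i=\mu_i+O(\eps)$.

In Step~1, Theorem~\ref{thm:approx} shows that one of the three vectors
$\tau p_i^*$ with $\tau^3=1$ equals $p_i+O(\eps)$, once the $p_i^*$ are
suitably ordered. Its imaginary part is $O(\eps)$, while the other two have
imaginary parts of norm $\frac{\sqrt3}{2}\|p_i\|+O(\eps)$. Hence
$\hat q_i=p_i+O(\eps)$ and $\widehat\cA=M_3-\cF+O(\eps)$. By
\eqref{eq:moments},
\[
\hat a_j=\sum_i\sigma_{ij}^2\,\omega_i\mu_i+O(\eps).
\]
The true variances are feasible in Step~3. Lemma~\ref{lem:inv}(b), for the
matrices with columns $\omega_i\mu_i$ and $\omega_i^*\mu_i^*$, gives
$s_{ij}=\sigma_{ij}^2+O(\eps)$.
\end{proof}

The first paragraph of the proof bounds every feasible point of Step~2 with
objective value at most $2\eps^2$. These points form a nonempty compact set,
so the minimum in Step~2 is attained.

\begin{remark}\label{rem:local}
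Optimality in Steps~1 and~2 was used only to make the residuals $O(\eps)$.
Suppose instead that these steps are carried out by a local method, which
begins at the starting points of \cite{GNY} and does not increase the
objective. Under (i)--(v), the same bounds hold, with constants that also
depend on $\xi$. Indeed, the residual in Step~1 is $O(\eps)$ by
Proposition~\ref{prop:start}, so Theorem~\ref{thm:key} again yields
$\hat q_i=p_i+O(\eps)$. Step~2 is started from the means
$\beta_i^{-1/2}\hat q_i$ and from weights proportional to $\beta_i^{3/2}$,
where $\beta\ge0$ minimizes $\|\widehat M_1-\sum_i\beta_i\hat q_i\|$.
Lemma~\ref{lem:inv}(b) gives $\beta_i=\omega_i^{2/3}+O(\eps)$. So this starting
point is within $O(\eps)$ of the true parameters, and its residuals are
$O(\eps)$.
\end{remark}

\section{Conclusions and Future Work}\label{sc:con}

Under (i)--(iii), every sum of $r$ cubes that fits $\cF$ well on $\Omega$ is
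close to the true decomposition, however it was found. The reason is that the
product \eqref{eq:table} isolates one of the $2r$ terms while using only known
entries. The stability theorem of Guo, Nie and Yang follows from this by two
linear estimates.

Two questions are left open. Can the linear forms $f$ and $g$ be replaced by
multilinear polynomials, so as to give an equally short analysis of the higher
order estimator in \cite{GNY2}? Is there a similar argument for third order
moments when $r>d/2$, where two disjoint blocks of rank $r$ no longer exist?

\end{document}
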